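# A Short Proof that Choice Frequencies Converge under Indirect Payoff Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Heller and Sarin (2001) study an agent who chooses the action with the highest average of directly experienced payoffs and distorted indirect payoffs. States are i.i.d., expected payoffs are distinct, past experience is not discounted, and indirect experience has positive weight. Their main theorem says that, for a positive affine distortion, the frequencies of choice converge almost surely, either to a single action or to a unique vector that equalizes the scores of the actions in use. We give a short proof that needs no Lyapunov argument and no approximation by a deterministic system.

We also show that convergence holds for every distortion if indirect experience counts for less than direct experience. If the two count equally, it holds outside an explicit degenerate case, in which it can fail.

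## 1 Introduction

A commuter learns about the route she takes by driving it, and about the other routes by listening to colleagues. If she tends to think too little of what she hears, whichever route she takes will gain on the others, and she may never leave it. If she thinks too much of it, the routes she avoids will gain, and she may keep switching. In either case one would like to know whether the share of days she spends on each route settles down.

Heller and Sarin (2001) model such an agent. Their main result (their Proposition 4, with the description of the limits in their Lemma 1) is that the shares converge when past experience is not discounted. Their proof treats positive affine distortions. It constructs the limit by an algorithm and then studies a version of the model with deterministic payoffs. There it estimates the increments of a Lyapunov function, bounds an associated series on both sides, and deduces convergence first in the Cesàro sense and then in the ordinary sense. A final appeal to a global attractor returns to random payoffs.

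In this paper we work directly with the random process. By the law of large numbers, each score is eventually close to a function of the frequency of its own action. Two observations then suffice. First, the peaks and troughs of a frequency occur at dates when the action is chosen, and at those dates it has the top score. Second, the top score cannot fall behind a running average of the payoffs actually received. The first observation settles the case in which the best action's payoff is overrated, and the two together settle the remaining affine case. The only tools from probability are the convergence of $L^2$-bounded martingales and Kronecker's lemma.

Heller and Sarin state their Proposition 4 without restricting the distortion to be affine. We show that it is false in that generality, and that it is true outside an explicit degenerate case. This extension is not needed for the main proof.

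Frequencies of choice were shown to converge in related models, where a consumer maximizes cumulative utility, by Gilboa and Schmeidler (1997) and Gilboa and Pazgal (2001). Esponda, Pouzo and Yamamoto (2021) reduce misspecified Bayesian learning to the dynamics of frequencies, and then apply the differential inclusions of Benaïm, Hofbauer and Sorin (2005). We make the analogous reduction but need none of that theory. We know of no later proof of the theorem of Heller and Sarin itself.

Both of our observations have precedents. Examining the last date at which an action was chosen is a standard device in adaptive sampling; see the tracking arguments of Garivier and Kaufmann (2016) and Shekhar, Javidi and Ghavamzadeh (2019). The comparison of the top score with received payoffs appears for fictitious play in Monderer, Samet and Sela (1997), and as the "be the leader" inequality in Kalai and Vempala (2005). We use a version with action-specific weights to obtain lock-in. The extension to arbitrary distortions uses a shortened form of Heller and Sarin's own Lyapunov argument, which draws on Monderer and Shapley (1996).

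Section 2 sets out the model, Section 3 gives the main result, and Section 4 treats nonlinear distortions. Section 5 concludes. The proofs are in the Appendix.

## 2 The Model

There are actions $1,\dots,I$ and periods $t=0,1,\dots$. In period $t$ the agent chooses an action $a_t$. A state $\omega_t$ is then drawn from a fixed distribution on a finite set, independently of the past. The payoff of action $i$ is $\pi^i(\omega_t)$. The agent records this payoff correctly if she chose $i$. Otherwise she records $D(\pi^i(\omega_t))$, where $D:\mathbb R\to\mathbb R$ is the *distortion function*.

Each action has a *score* $S^i_t$ and an amount of *experience* $N^i_t$, with arbitrary initial values $S^i_0\in\mathbb R$ and $N^i_0\ge0$. Indirect experience has weight $\gamma\in(0,1]$, and past experience is not discounted ($\rho=1$ in the notation of Heller and Sarin). Thus

$$
\big(N^i_{t+1},\;N^i_{t+1}S^i_{t+1}\big)=
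\begin{cases}
\big(N^i_t+1,\;\;N^i_tS^i_t+\pi^i(\omega_t)\big) & \text{if } a_t=i,\\[2pt]
\big(N^i_t+\gamma,\;\;N^i_tS^i_t+\gamma D(\pi^i(\omega_t))\big) & \text{if } a_t\ne i.
\end{cases}
\tag{1}
$$

The agent chooses an action with the top score $M_t=\max_iS^i_t$. Ties may be broken in any way that does not anticipate the states.

Let $\bar\pi^i=E[\pi^i(\omega_t)]$ and $\bar D^i=E[D(\pi^i(\omega_t))]$. Like Heller and Sarin, we assume that expected payoffs are distinct, and label the actions so that $\bar\pi^1>\dots>\bar\pi^I$. For $t\ge1$, let $\alpha^i_t$ be the fraction of the periods $0,\dots,t-1$ in which $i$ was chosen. The vector $\alpha_t$ lies in the simplex $\Delta$ of probability vectors, whose vertices we denote by $e_1,\dots,e_I$.

## 3 Limit Frequencies of Choice

Apart from noise and initial conditions, an action chosen with frequency $z\in[0,1]$ has the score

$$
f^i(z)=\frac{z\bar\pi^i+(1-z)\gamma\bar D^i}{z+(1-z)\gamma}.
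\tag{2}
$$

This function runs from $f^i(0)=\bar D^i$ to $f^i(1)=\bar\pi^i$, and it is strictly monotone unless these two numbers coincide.

Say that $i$ *leads* at $x\in\Delta$ if $f^i(x^i)\ge f^j(x^j)$ for all $j$. Call $x$ *balanced* if every action with $x^i>0$ leads at $x$. Equivalently, the scores agree on some set $H^*$, the set of leaders, while each action outside $H^*$ has frequency zero and has $\bar D^i$ below the common score. This is the system of equations by which Heller and Sarin define a limit point.

We consider two cases.

- **Case A:** $\bar D^1\le\bar\pi^1$, and $\bar D^j<\bar D^1$ for all $j\ne1$.
- **Case B:** $\bar D^1>\bar\pi^1$.

If $D(x)=c+dx$ with $d>0$, then $\bar D^1>\dots>\bar D^I$. Hence the two cases cover every positive affine distortion.

**Lemma 1** *A balanced vector exists for every $D$.*

*(i) In Case A, any action $k\ne1$ that leads at some point satisfies $\bar\pi^k\ge\bar D^1>\bar D^k$. Every vertex $e_k$ with $\bar\pi^k\ge\bar D^1$ is balanced.*

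*(ii) In Case B, there is exactly one balanced vector $\alpha_*$, and $x^i\le\alpha^i_*$ whenever $i$ leads at $x\in\Delta$. The leaders at $\alpha_*$ are $H^*=\{i:\bar D^i\ge\lambda\}$, where $\lambda=\max_if^i(\alpha^i_*)$. For positive affine $D$ this set has the form $\{1,\dots,m\}$.*

In words, an action that can lead in Case B is made less attractive by use, and it leads only when it has had no more than its share. In Case A, an inferior action that can lead is made more attractive by use.

Part (i) of Heller and Sarin's Lemma 1 says that in Case A the solutions are single actions. As a statement about the equations this needs correcting.

**Example 1.** Let $I=2$, $\gamma=1$, $(\bar\pi^1,\bar\pi^2)=(1,0)$ and $D(x)=x-2$. This is Case A. Both vertices are balanced, but so is $(1/4,3/4)$, where both scores equal $-1/2$.

Convergence to the set of balanced vectors is therefore not enough for lock-in. Our main result shows that such mixed vectors are almost surely not limits, so the conclusion of Heller and Sarin about behavior stands.

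**Proposition 2** *For every $\gamma\in(0,1]$ and all initial conditions, the following hold with probability one.*

*(i) In Case A, $\alpha_t\to e_k$ for some, possibly random, action $k$ with $\bar\pi^k\ge\bar D^1$.*

*(ii) In Case B, $\alpha_t\to\alpha_*$.*

*In particular, for every positive affine distortion the frequencies converge almost surely to a balanced vector.*

The reason is as follows. In Case B, a frequency rises only when its action leads, so in the limit it cannot peak above its share. The shares sum to one, so no frequency can fall short either. In Case A, consider the worst action $k$ that is never abandoned, and suppose $k\neq 1$. The payoffs received eventually average at least $\bar\pi^k$, so the top score reaches this level too. But $k$ can match that level only when its frequency is near one. Even the troughs of its frequency must therefore approach one.

Heller and Sarin write the inequality in (i) as strict, but equality must be allowed: without distortion the limit is $e_1$ and $\bar\pi^1=\bar D^1$. When $\bar\pi^k>\bar D^1$, the scores separate in the limit, and only $k$ is chosen from some date on.

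**Remark.** In Case A, each $k$ with $\bar\pi^k>\bar D^1$ is the limit with positive probability from suitable initial conditions. Take $\ell\in(\bar D^1,\bar\pi^k)$. The random walks $\sum_{s<t}(\pi^k(\omega_s)-\ell)$ and $\gamma\sum_{s<t}(\ell-D(\pi^j(\omega_s)))$, $j\ne k$, have positive drift. So for some $b>0$ they all stay above $-b$ forever with positive probability. Set $N^i_0=1$ for all $i$, $S^k_0=\ell+b$, and $S^j_0=\ell-b$ for $j\ne k$. On that event, induction in (1) gives $S^k_t>\ell>S^j_t$ for all $t$.

## 4 Nonlinear Distortions

A nonlinear distortion can fall outside both cases, even when it is increasing. The frequencies may then fail to converge.

**Example 2.** Let $\gamma=1$ and $D(x)=\min\{1+3x,\;1+x/3\}$, which is strictly increasing. There are two equally likely states. The payoffs are below, with distorted payoffs in parentheses.

| | State 1 | State 2 |
|---|---|---|
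| Action 1 | $-1\;\;(-2)$ | $3\;\;(2)$ |
| Action 2 | $0\;\;(1)$ | $0\;\;(1)$ |

Start from $N^1_0=N^2_0=1$, $S^1_0=1$ and $S^2_0=0$. Then $\liminf\alpha^1_t=0$ and $\limsup\alpha^1_t=1$ almost surely.

The Appendix verifies this. The example relies on a coincidence that makes every vector balanced. The next result shows that convergence can fail only in the presence of such a coincidence.

**Proposition 3** *Let $D$ be arbitrary. If $\gamma<1$, then $\alpha_t$ converges almost surely to a balanced vector. The same is true for $\gamma=1$, unless some set $H$ of actions, each with $\bar\pi^i\ne\bar D^i$, satisfies*

$$
\sum_{i\in H}\frac{1}{\bar\pi^i-\bar D^i}=0
\qquad\text{and}\qquad
\sum_{i\in H}\frac{\bar D^i}{\bar D^i-\bar\pi^i}=1.
\tag{3}
$$

*In all cases, almost surely every accumulation point of $\alpha_t$ is balanced.*

A constant distortion $D\equiv K$ never satisfies (3), because the second sum is then $-K$ times the first. So the aspiration-level version of the model is covered as well.

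## 5 Summary and Conclusions

For positive affine distortions, and more generally in Cases A and B, the long-run frequencies can be found by looking at the dates when an action is chosen and at the top score. The argument is carried out on the random path itself. This matters in Case A, where there may be several limits and so no global attractor. For other distortions, convergence holds unless $\gamma=1$ and (3) is satisfied. Condition (3) is necessary for failure; we do not claim that it is sufficient.

## 6 Appendix

**Proof.** Lemma 1.

Maximize $\Phi(x)=\sum_i\int_0^{x^i}f^i(z)\,dz$ over $\Delta$. A maximizer is balanced, since otherwise moving a little frequency to a leader would raise $\Phi$.

If $i$ leads at some $x$, then

$$
\max\{\bar\pi^i,\bar D^i\}\ge f^i(x^i)\ge f^1(x^1)\ge\min\{\bar\pi^1,\bar D^1\}.
\tag{4}
$$

(i) The right side of (4) is $\bar D^1$, which exceeds $\bar D^k$ for $k\ne1$. This gives the first claim. At $e_k$, action $k$ has score $\bar\pi^k$ and each other action $j$ has score $\bar D^j\le\bar D^1$. This gives the second.

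(ii) The right side of (4) is $\bar\pi^1$, which exceeds $\bar\pi^i$ for $i\ne1$. So every action $i$ that leads anywhere has $\bar D^i>\bar\pi^i$, and its $f^i$ is strictly decreasing.

Let $\alpha_*$ be balanced, let $i$ lead at $x$, and suppose $x^i>\alpha^i_*$. Then $x^j<\alpha^j_*$ for some $j$. This $j$ leads at $\alpha_*$, so

$$
f^i(x^i)<f^i(\alpha^i_*)\le f^j(\alpha^j_*)<f^j(x^j),
$$

which contradicts the lead of $i$ at $x$. Hence $x^i\le\alpha^i_*$. If $x$ is also balanced, this holds for all $i$, so $x=\alpha_*$.

Finally, a leader at $\alpha_*$ has $\bar D^i=f^i(0)\ge f^i(\alpha^i_*)=\lambda$. Any other action has $\alpha^i_*=0$, and so $\bar D^i<\lambda$. For positive affine $D$, the numbers $\bar D^i$ decrease in $i$. ■

**Proof.** Proposition 2.

Condition on the history up to and including the choice $a_t$. Then

$$
\xi^i_t=
\begin{cases}
\pi^i(\omega_t)-\bar\pi^i & \text{if } a_t=i,\\
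\gamma\big(D(\pi^i(\omega_t))-\bar D^i\big) & \text{if } a_t\ne i
\end{cases}
$$

is bounded and has mean zero, and so does $\xi^{a_t}_t$. We use one standard fact (Williams 1991, Chapter 12). If $\xi_t$ are uniformly bounded martingale differences and $\theta_t$ are predictable weights with $0\le\theta_t\le C/(t+1)$, then $\sum_t\theta_t\xi_t$ converges almost surely, being an $L^2$-bounded martingale. By Kronecker's lemma, it follows that $t^{-1}\sum_{s<t}\xi_s\to0$.

*Step 1: scores follow frequencies.* Summing (1) gives $N^i_t=N^i_0+t\big(\alpha^i_t+\gamma(1-\alpha^i_t)\big)\ge\gamma t$ and

$$
N^i_t\big(S^i_t-f^i(\alpha^i_t)\big)=N^i_0\big(S^i_0-f^i(\alpha^i_t)\big)+\sum_{s<t}\xi^i_s.
\tag{5}
$$

Hence $\varepsilon_t=\max_i|S^i_t-f^i(\alpha^i_t)|\to0$ almost surely.

*Step 2: peaks and troughs.* Let $i$ be chosen at infinitely many dates $t_1<t_2<\cdots$, and let $v$ be either $\limsup\alpha^i_t$ or $\liminf\alpha^i_t$. For $t_n<t\le t_{n+1}$ we have $\alpha^i_t=n/t$, so for $n\ge2$,

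$$
\alpha^i_{t_{n+1}}\le\alpha^i_t\le\alpha^i_{t_n}+1/t_n.
$$

Thus some subsequence of $\alpha_{t_n}$ converges to a point $x$ with $x^i=v$. Since $S^i_{t_n}=M_{t_n}$, Step 1 shows that

$$
i\text{ leads at }x,\qquad x^i=v,\qquad f^i(v)\ge\liminf M_t.
\tag{6}
$$

*Step 3: Case B.* By (6) and Lemma 1(ii), $\limsup\alpha^i_t\le\alpha^i_*$ for each action chosen infinitely often. The other actions have $\alpha^i_t\to0$. Both $\alpha_t$ and $\alpha_*$ sum to one, so $\alpha_t\to\alpha_*$.

*Step 4: Case A.* Let $k$ be the largest index chosen infinitely often. If $k=1$, we are done. Otherwise apply (6) to $k$ with $v=\liminf\alpha^k_t$. By Lemma 1(i), $\bar\pi^k\ge\bar D^1>\bar D^k$, so $f^k$ is strictly increasing. It suffices to show that $\liminf M_t\ge\bar\pi^k$. For then (6) gives $f^k(v)\ge f^k(1)$, and so $v=1$.

Put $\theta_t=1/(N^{a_t}_t+1)$. Since $\gamma t\le N^i_t\le N^i_0+t$, we have $\theta_t\le1/(\gamma t+1)$ and $\sum_t\theta_t=\infty$. By the fact above, $r_t=\sum_{s\ge t}\theta_s\xi^{a_s}_s$ exists and tends to zero almost surely. For large $t$ we have $\bar\pi^{a_t}\ge\bar\pi^k$, so (1) gives

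$$
M_{t+1}\ge S^{a_t}_{t+1}=(1-\theta_t)M_t+\theta_t\pi^{a_t}(\omega_t)\ge(1-\theta_t)M_t+\theta_t\bar\pi^k+r_t-r_{t+1}.
$$

Fix $\delta>0$ and set $y_t=\bar\pi^k-\delta-M_t-r_t$. For large $t$ the last display yields

$$
y_{t+1}\le(1-\theta_t)y_t-\theta_t(\delta+r_t)\le(1-\theta_t)y_t.
$$

As $\sum_t\theta_t=\infty$, we get $\limsup y_t\le0$. That is, $\liminf M_t\ge\bar\pi^k-\delta$, and $\delta$ was arbitrary. ■

This completes the proof of the main result. The remaining two proofs concern Section 4 only.

**Proof.** Example 2.

Whichever action is chosen, $(t+1)(S^1_t-S^2_t)$ falls by 2 in state 1 and rises by 2 in state 2. It therefore equals $1+2R_t$, where $R_t$ is a simple symmetric random walk started at zero. Action 1 is chosen exactly when $R_t\ge0$.

By the arcsine law (Erdős and Kac 1947), the fraction of time that $R_t$ spends below zero, which is $1-\alpha^1_t$, converges in distribution to the law with density $1/(\pi\sqrt{z(1-z)})$ on $(0,1)$. So for each $\delta>0$, the events $\{\limsup\alpha^1_t\ge1-\delta\}$ and $\{\liminf\alpha^1_t\le\delta\}$ have positive probability. Both are unchanged by permuting finitely many of the i.i.d. states. Such events have probability zero or one (Hewitt and Savage 1955), so both have probability one. ■

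**Proof.** Proposition 3.

Step 1 above holds for every $D$. The martingale in (5) has variance $O(t)$, so $E\varepsilon_t=O(t^{-1/2})$, and $\sum_t\varepsilon_t/t<\infty$ almost surely. Let

$$
g(x)=\max_if^i(x^i)-\sum_ix^if^i(x^i).
$$

This function is Lipschitz and nonnegative on $\Delta$, and it vanishes exactly at the balanced vectors. We have $\alpha_{t+1}-\alpha_t=(e_{a_t}-\alpha_t)/(t+1)$ and $f^{a_t}(\alpha^{a_t}_t)\ge\max_if^i(\alpha^i_t)-2\varepsilon_t$. So Taylor's formula for the function $\Phi$ in the proof of Lemma 1 gives

$$
\Phi(\alpha_{t+1})-\Phi(\alpha_t)\ge\frac{g(\alpha_t)-2\varepsilon_t}{t+1}-O(t^{-2}).
$$

Since $\Phi$ is bounded, $\sum_tg(\alpha_t)/t<\infty$.

For some constant $L>0$, $|g(\alpha_s)-g(\alpha_t)|\le L(s-t)/t$ whenever $s\ge t$. If $g(\alpha_t)\ge2\eta>0$, the dates from $t$ to $(1+\eta/L)t$ therefore contribute at least $\eta\log(1+\eta/L)$ to this convergent series. That can happen for only finitely many $t$. Hence $g(\alpha_t)\to0$, and all accumulation points are balanced.

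The steps of $\alpha_t$ tend to zero, so it converges if there are only finitely many balanced vectors. Let $x$ be balanced, with support $H$ and leading score $\lambda$. For $i\in H$ with $\bar\pi^i\ne\bar D^i$, inverting (2) gives

$$
x^i=h^i(\lambda),\qquad h^i(\lambda)=\frac{\gamma(\lambda-\bar D^i)}{\bar\pi^i-\lambda+\gamma(\lambda-\bar D^i)}.
$$

If some $i\in H$ has $\bar\pi^i=\bar D^i$, then $\lambda=\bar\pi^i$. There is at most one such $i$, because expected payoffs are distinct. So in this case $H$ determines $x$.

Otherwise $\lambda$ determines $x$ and solves $\sum_{i\in H}h^i(\lambda)=1$. This rational equation has finitely many roots unless it is an identity. For $\gamma<1$ it is not an identity, since each $h^i(\lambda)\to-\gamma/(1-\gamma)<0$ as $\lambda\to\infty$. For $\gamma=1$ we have $h^i(\lambda)=(\lambda-\bar D^i)/(\bar\pi^i-\bar D^i)$, and the equation is an identity exactly when (3) holds. There are finitely many sets $H$, and the result follows. ■
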